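# Bootstrap Inference for Matching Estimators with an Arbitrary Outcome Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** The wild bootstrap of Otsu and Rai for matching with a fixed number of matches is justified when the outcome regression is smooth and accurately estimated. This article shows that smoothness of the design can replace both requirements. Suppose that overlap holds and that, in each treatment arm, the $k$ covariates have a bounded density of Hölder smoothness above $k/2$ satisfying a tail and boundary condition. Then a matching estimator is $\sqrt N$-consistent and asymptotically normal, and a rescaled wild bootstrap is asymptotically exact. This holds uniformly over all outcome distributions with bounded fifth moment and average conditional variance bounded away from zero. For $k\le3$ the estimator is the usual one. For $k\ge4$ the matches receive fixed signed weights, and nonnegative weights can fail. The procedure remains valid for nonsmooth designs if the regression is estimated accurately and the conditional variance is bounded below. Without rescaling, the bootstrap is conservative for the average treatment effect at each fixed distribution in the smooth-design class, but not uniformly. It can under-cover the effect on the treated even at a fixed distribution.

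## 1. Introduction

Nearest neighbor matching is often chosen because it appears to spare the researcher from modelling the outcome. Its distribution theory does not reflect this. Abadie and Imbens (2006) assume a Lipschitz outcome regression and find a conditional bias of order $N^{-1/k}$. Abadie and Imbens (2011) remove that bias by nonparametric regression. Since the naive bootstrap fails for a fixed number of matches (Abadie and Imbens, 2008), Otsu and Rai (2015, 2017) proposed a wild bootstrap. Its justification requires a smooth regression and an accurate estimate of it.

Two features of the numerical work in Otsu and Rai (2015) lie outside that theory. First, the regression is always a linear fit, even when the true curve is nonlinear. Second, the methods they compare differ most when the curve has a narrow bump. In one such case the nominal 90% normal interval has coverage 79%. First-order asymptotics with a fixed smooth regression cannot describe this, because the regression eventually becomes flat on every matched set. This raises the question of whether matching supports valid inference when nothing is known about the outcome regression.

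We show that it does, in every dimension and with a fixed number of matches, if the covariate densities in the two arms are smooth enough and regular in their tails. The regression may be discontinuous, may be misspecified, and may oscillate on the scale of the matching distances. Three steps give this result.

1. The number of times a unit is used as a match is a noisy but very nearly unbiased estimate of the odds of the opposite treatment. Fixed weights on the first, second, and later matches make its bias $o(N^{-1/2})$ in a suitable norm. This controls the bias of the estimator for all regressions at once.
2. A rough regression correlates the contributions of nearby units. Independent multipliers miss this correlation. A cluster variance does not recover it either, because the contributions have unknown local means.
3. A subclassification estimator has asymptotically the same local means without the correlation. Subtracting its cross products gives a uniformly consistent variance estimator, which we use to rescale the bootstrap.

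The closest earlier work is Lin, Ding and Han (2023). They identify match counts as density ratio estimates when the number of matches diverges, and prove doubly robust consistency. Their normal limit still requires an accurate outcome model, as do the bootstrap results of Lin and Han (2024) and Shi et al. (2024) for vector covariates. Sharpnack (2023) proves consistency of matching without smoothness. Holzmann and Meister (2024) and Viel, Truquet and Yamane (2025) obtain improved bias bounds from smoothness of the regression. Walsh, Jentsch and Hossain (2021) show that an inadequate regression can invalidate the weighted bootstrap. For other estimators, Newey and Robins (2018) and McClean et al. (2024) trade the smoothness of one nuisance function against that of the other. Our weights solve the equations introduced for entropy estimation by Berrett, Samworth and Yuan (2019). The proofs use the cones of Stone (1977) and localization in the style of Penrose and Yukich (2001).

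Section 2 gives the estimator and assumptions. Section 3 presents the bootstrap and the main results. Section 4 shows what happens without the rescaling or the signed weights. Section 5 concludes, and Appendix A contains the proofs.

## 2. Setup

We observe i.i.d. copies $Z_i=(Y_i,W_i,X_i)$, $i=1,\dots,N$, where $W\in\{0,1\}$ is the treatment, $X\in\mathbb R^k$, and $Y=Y(W)$. Let $f$ be the density of $X$, and put
$$f_w(x)=f(x)\Pr\{W=w\mid X=x\},\qquad r(w,x)=f_{1-w}(x)/f_w(x).$$
Let $\mu(w,x)$ and $\sigma^2(w,x)$ be the conditional mean and variance of $Y$. We write $\|\cdot\|_q$ for the $L^q$ norm under the sampling distribution.

To treat both targets together, let $\omega(w)=1$ for the average treatment effect and $\omega(w)=w$ for the effect on the treated. Define
$$\tau=\frac{E[\omega(W)\{Y(1)-Y(0)\}]}{E[\omega(W)]},\qquad N_\omega=\sum_{i=1}^N\omega(W_i).$$

Let $j_m(i)$ be the $m$-th nearest unit to $i$ in the opposite arm, in Euclidean distance. Terms involving a match that does not exist are omitted. Fix $M$ and weights $\lambda_1,\dots,\lambda_M$ that sum to one. Given a working regression $\hat\mu$ with residuals $\hat e_i=Y_i-\hat\mu(W_i,X_i)$, the estimator is
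$$\tilde\tau=\frac1{N_\omega}\sum_{i=1}^N\omega(W_i)(2W_i-1)\Big\{Y_i-\hat\mu(1-W_i,X_i)-\sum_{m=1}^M\lambda_m\hat e_{j_m(i)}\Big\}.\tag{1}$$
With $\lambda_m=1/M$ this is the bias corrected estimator of Abadie and Imbens (2011). If also $\hat\mu=0$, it is the simple matching estimator. The weighted match count of unit $i$ is
$$K_i=\sum_l\sum_m\lambda_m I\{j_m(l)=i\}.$$

The distribution of $Z$ may change with $N$ in any way that keeps the constants below fixed. Limits along all such sequences are equivalent to uniform limits.

**Assumption B.** (Basic conditions)

(i) $f\le C$.

(ii) $W$ is independent of $(Y(0),Y(1))$ given $X$, and $c\le\Pr\{W=1\mid X\}\le1-c$ for some $c>0$.

(iii) $E|Y|^5\le C$ and $E[\sigma^2(W,X)]\ge c$.

For $s>0$, let $\ell$ be the largest integer strictly below $s$. The $C^s$ norm bounds all derivatives of order at most $\ell$, together with the $(s-\ell)$-Hölder constants of those of order $\ell$.

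**Assumption D.** (Design of smoothness $s$) There are a set $\mathbb X\subset\{f>0\}$ of probability one and a measurable radius $\varrho:\mathbb X\to(0,1]$ with the following properties.

(i) For $x\in\mathbb X$ and $w=0,1$, the function $\eta\mapsto f_w(x+\varrho(x)\eta)/f(x)$ on the open unit ball is at least $c$ and has $C^s$ norm at most $C$.

(ii) With $\nu(x)=f(x)\varrho(x)^k$, we have $E[\nu(X)^{-2/3}]\le C$.

Under overlap, Assumption D holds for Gaussian covariates with a $C^s(\mathbb R^k)$ propensity score, with $\varrho(x)=1/(1+|x|)$. For $k=1$ it holds if $f_0,f_1$ are $C^s$ and bounded below on a compact interval of support.

For $k\ge2$, part (ii) excludes densities that are bounded below up to the edge of a box, but a change of scale restores it. Suppose $f_0,f_1$ are $C^s$ and bounded below on $[0,1]^k$, and match on the coordinatewise logits. With $\Lambda$ the logistic function, the new densities are $f_w(\Lambda(x_1),\dots,\Lambda(x_k))\prod_j\Lambda'(x_j)$. They satisfy Assumption D with $\varrho=1$, because $\log\Lambda'$ has bounded derivatives and the tails are exponential.

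**Assumption R.** (Working regression) We have $\hat\mu=\bar\mu+\sum_{l\ge1}\hat c_l\phi_l$, where:

(i) $\bar\mu$ is nonrandom, may depend on $N$, and satisfies $\|\bar\mu\|_5\le C$;

(ii) each $\phi_l(w,x)$ is Lipschitz in $x$ and does not depend on $N$, and $\sum_l\sup_N\|\phi_l\|_5^2<\infty$;

(iii) the coefficients may depend on the sample, and $|\hat c|=(\sum_l\hat c_l^2)^{1/2}=O_p(1)$.

Assumption R does not require $\hat\mu$ to be close to $\mu$. It covers $\hat\mu=0$. It covers least squares on finitely many Lipschitz regressors with bounded fifth moments and a uniformly nonsingular Gram matrix. By conditioning, it also covers any fit from an independent sample that is bounded in $L^5$.

Finally, we require
$$\sum_{m=1}^M\lambda_m\frac{\Gamma(m+2j/k)}{\Gamma(m)}=0\qquad\text{for all integers }1\le j<s/2.\tag{2}$$
For $s\le2$ this is no restriction, so ordinary matching allows $s>k/2$ when $k\le3$. In general,
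$$\frac{\Gamma(m+a)}{\Gamma(m)\Gamma(1+a)}=\prod_{l=1}^{m-1}(1+a/l)$$
is a polynomial of degree $m-1$ in $a$. Hence (2) can be solved by interpolation whenever $M\ge s/2$. In particular, $M=\lfloor k/4\rfloor+1$ matches allow $s=\lfloor k/2\rfloor+1$. For $4\le k\le7$, one solution is $(\lambda_1,\lambda_2)=(1+k/2,-k/2)$.

## 3. Rescaled Wild Bootstrap

Define
$$\hat a_i=\omega(W_i)\big[(2W_i-1)\{Y_i-\hat\mu(1-W_i,X_i)\}-\tilde\tau\big],\qquad \hat b_i=\omega(1-W_i)(2W_i-1)\hat e_i,$$
$$\hat\psi_i=\hat a_i+K_i\hat b_i,\qquad \hat V_0=\frac1N\sum_{i=1}^N\hat\psi_i^2 .$$
With equal weights, the $\hat\psi_i$ are the terms resampled by Otsu and Rai, up to signs that do not affect $\hat V_0$.

Put $L=\log N$. Take two regular grids on $\mathbb R^k$, one of *small cubes* of volume $L/N$ and one of *large cubes* of volume $N^{-1/2}$. In the large cube containing $X_i$, divide the number of units in the arm opposite to $i$ by the number in the arm of $i$. Let $\hat r_i$ be this ratio, capped at $L$, and set $\check\psi_i=\hat a_i+\hat r_i\hat b_i$.

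Write $i\sim j$ if $i\ne j$ and the two units lie in the same small cube. Summing over ordered pairs, define
$$\hat V=\hat V_0+\frac1N\sum_{i\sim j}\big(\hat\psi_i\hat\psi_j-\check\psi_i\check\psi_j\big).\tag{3}$$
The bootstrap counterpart of $\tilde\tau$ is
$$\tilde\tau^*=\tilde\tau+\Big(\frac{\max\{\hat V,0\}}{\hat V_0}\Big)^{1/2}\frac1{N_\omega}\sum_{i=1}^N\hat\psi_i\epsilon_i^*.\tag{4}$$
Here the $\epsilon_i^*$ are i.i.d., independent of the data $\mathbf Z$, and drawn from a fixed distribution with mean zero, variance one and finite third absolute moment.

**Theorem 1.** *Suppose that Assumptions B, D and R and condition (2) hold. Suppose also that $s>k/2$ or, more generally, that*
$$N^{1/2-s/k}\big(\|\bar\mu-\mu\|_5+|\hat c|\big)\overset p\to0.\tag{5}$$
*Then, for either target, there are nonrandom $\sigma_N$, eventually bounded above and away from zero, such that*
$$\frac{N_\omega(\tilde\tau-\tau)}{\sqrt N\sigma_N}\overset d\to N(0,1),\qquad \hat V-\sigma_N^2\overset p\to0,$$
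*and*
$$\sup_t\big|\Pr\{\sqrt N(\tilde\tau^*-\tilde\tau)\le t\mid\mathbf Z\}-\Pr\{\sqrt N(\tilde\tau-\tau)\le t\}\big|\overset p\to0.$$

Let $q^*_\alpha$ be the conditional $(1-\alpha)$-quantile of $|\tilde\tau^*-\tilde\tau|$. Applying the theorem along arbitrary sequences of distributions gives the following result.

**Corollary 1.** *Let $s>k/2$, let (2) hold, and let $\mathcal P$ be the class of all distributions satisfying Assumptions B and D with given constants. With $\hat\mu=0$,*
$$\sup_{P\in\mathcal P}\big|\Pr\nolimits_P\{|\tilde\tau-\tau|\le q^*_\alpha\}-(1-\alpha)\big|\to0.$$

The only restriction on the conditional law of the outcome is Assumption B (iii). The threshold $k/2$ cannot be lowered by using a different estimator. Robins et al. (2009) give the minimax lower bound $N^{-2(s+s')/(2(s+s')+k)}$ when the propensity score and the regression have smoothness $s$ and $s'$ with $s+s'<k/2$. This is slower than $N^{-1/2}$.

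Uniformity also gives robustness to spatial dependence. Suppose both potential outcomes contain an additional term $U(X_i)$, where $U$ is a jointly measurable random field, independent of everything else, with $E|U(X)|^5\le C$. Given $U$, the sample is i.i.d., $\tau$ is unchanged, and the fifth moment is $O_p(1)$. The interval is therefore asymptotically exact whatever the correlation structure of $U$.

When $s\le k/2$, condition (5) states how much accuracy in the regression suffices. The next theorem removes Assumption D altogether. For a function $g(w,x)$, define the matching discrepancy
$$B_N(g)=\frac1N\sum_i\omega(W_i)(2W_i-1)\Big\{g(1-W_i,X_i)-\sum_m\lambda_mg(1-W_i,X_{j_m(i)})\Big\}.$$

**Theorem 2.** *Suppose that Assumption B holds, that $\sigma^2(w,x)\ge c$, and that for some $\delta>0$,*
$$\sqrt N B_N(\hat\mu-\mu)\overset p\to0,\qquad \frac1N\sum_i\sum_{w=0,1}\{\hat\mu(w,X_i)-\mu(w,X_i)\}^2=O_p(N^{-\delta}).$$
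*Then the conclusions of Theorem 1 hold for any fixed weights summing to one, and $\hat V/\hat V_0\overset p\to1$.*

The first displayed condition is the usual requirement that the bias correction be accurate to $o_p(N^{-1/2})$. Thus the confidence interval is doubly robust: it is asymptotically exact under either theorem, and the researcher need not know which applies.

## 4. The Unscaled Bootstrap and Nonnegative Weights

The *unscaled interval* is the symmetric interval obtained by omitting the square-root factor in (4).

**Theorem 3.**

*(i) Under the assumptions of Theorem 1, suppose that the distribution and $\bar\mu$ do not depend on $N$. For the average treatment effect, the coverage of the unscaled interval has lower limit at least $1-\alpha$.*

*(ii) For the effect on the treated, let $k=M=1$ and let $\hat\mu$ be linear least squares within each arm. There is a fixed distribution satisfying the assumptions of Theorem 1, with quadratic $\mu$, for which the coverage of the unscaled interval has upper limit below $1-\alpha$.*

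*(iii) For the average treatment effect, let $k=M=1$ and $\hat\mu=0$. There is a sequence of distributions satisfying the assumptions of Theorem 1 for which the coverage of the unscaled interval has upper limit below $1-\alpha$.*

*(iv) For the average treatment effect, let $k\ge4$, $\hat\mu=0$, and all $\lambda_m\ge0$. There is a fixed distribution with smooth $\mu$, satisfying Assumption B and Assumption D for every $s$, such that*
$$\liminf_{N\to\infty} N^{2/k}(E\tilde\tau-\tau)>0,\qquad \operatorname{Var}(\tilde\tau)=O(N^{-1}).$$

For $k\le3$ and $s>k/2$, part (i) justifies the original procedure with a misspecified linear fit when the target is the average treatment effect. Part (ii) shows that this protection does not extend to the effect on the treated, and part (iii) shows that it is not uniform. Part (iv), which parallels the bias expansion in Abadie and Imbens (2006, Theorem 2), shows that $k\le3$ is the exact range in which ordinary matching has the centered normal limit of Theorem 1 for all smooth designs without an outcome model.

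## 5. Conclusion

Under a smooth design and moment conditions, matching with a fixed number of matches yields asymptotically exact inference with no smoothness assumption on the outcome regression. Assumption D concerns the covariate density as well as the propensity score, and it would be useful to know whether a matching method can dispense with the former. The results are first order. We do not claim efficiency, signed weights can raise the variance considerably, and we have not studied the finite sample choice of the two grids.

## Appendix A. Mathematical Appendix

Throughout, $C,c,\delta$ are positive constants that may change from line to line. Extend the sample to an infinite i.i.d. sequence from the distribution indexed by $N$. Let $\tilde N$ be an independent Poisson variable with mean $N$. The letter $Q$ ranges over the small cubes.

For a pair $u=(a,b)$ of functions of $z=(y,w,x)$, put $|u|=|a|+|b|$ and $\|u\|=\||u|\|_5$. In a sample of size $n$, define
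$$\psi_i(u)=a(Z_i)+K_ib(Z_i),\qquad\bar\psi_i(u)=a(Z_i)+r(W_i,X_i)b(Z_i),$$
$$F_n=\sum_i\psi_i,\qquad F_{n,Q}=\sum_{X_i\in Q}\psi_i,\qquad S_n^0=\sum_i\psi_i^2,\qquad S_n=\sum_QF_{n,Q}^2-\sum_{i\sim j}\bar\psi_i\bar\psi_j.$$
Set $\sigma_N^2(u)=N^{-1}\operatorname{Var}F_{\tilde N}(u)$, so that $\sigma_N(\cdot)$ is a seminorm. Unless stated otherwise, $\psi_i$ refers to sample size $N$.

A superscript $(i)$ means that unit $i$ is deleted and the matches are recomputed. We call $G-G^{(i)}$ the *deletion cost* of a statistic $G$. We use the Efron–Stein inequality and, for symmetric statistics, the Poisson Poincaré inequality:
$$\operatorname{Var}G\le\sum_iE(G-G^{(i)})^2,\qquad \operatorname{Var}G_{\tilde N}\le N\,E\big(G_{\tilde N+1}-G^{(1)}_{\tilde N+1}\big)^2.\tag{6}$$
See Boucheron, Lugosi and Massart (2013, Theorem 3.1) and Last and Penrose (2017, Theorem 18.7). We also use the Mecke formula: the expected sum over ordered $j$-tuples of distinct units in the Poisson sample is $N^j$ times the expected summand at $j$ added independent units.

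### A.1. Proof of Theorem 1

The proof uses Lemmas 1–4, which follow it. Define
$$u_Y=\big(\omega(w)\{(2w-1)y-\tau\},\ \omega(1-w)(2w-1)y\big),\qquad u_*=(\omega(w),0),$$
$$u[g]=\big(\omega(w)(2w-1)g(1-w,x),\ \omega(1-w)(2w-1)g(w,x)\big).$$
Then $F_N(u[g])=NB_N(g)$, and $\|u[g]\|\le C\|g\|_5$ by overlap. Moreover,
$$N_\omega(\tilde\tau-\tau)=F_N(u_Y-u[\hat\mu]),\qquad\hat\psi_i=\psi_i(\hat u),\qquad\hat u=u_Y-u[\hat\mu]-(\tilde\tau-\tau)u_*.\tag{7}$$
Since $f_w\,r(w,\cdot)=f_{1-w}$, we have $E\bar\psi_1(u[g])=0$ for every $g$. By the definition of $\tau$, $E\bar\psi_1(u_Y-u[\mu])=0$. Hence $E\bar\psi_1(u_Y)=0$.

Put $u_0=u_Y-u[\bar\mu]$, $u_l=u[\phi_l]$ and $\sigma_N=\sigma_N(u_0)$. Let $\gamma=\min\{s/k,8/15\}$. Condition (5) and Assumption R imply
$$N^{1/2-\gamma}\big(\|\bar\mu-\mu\|_5+|\hat c|\big)\overset p\to0.\tag{8}$$

*Nondegeneracy.* The coefficient of $Y_i$ in $\psi_i(u_Y)$ is
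$$A_i=(2W_i-1)\{\omega(W_i)+\omega(1-W_i)K_i\}.$$
The quantity $\omega(w)+\omega(1-w)r(w,x)$ is bounded away from zero. Jensen's inequality, Lemma 2 and Assumption B (iii) therefore give
$$E[A_1^2\sigma^2(W_1,X_1)]\ge c-o(1),\tag{9}$$
for sample size $N$ or $\tilde N+1$. Conditioning on all treatments and covariates shows that $\sigma_N^2\ge c-o(1)$. Lemma 3 (i) gives the upper bound.

*Normality.* By Lemma 3 (i) and dominated convergence in $l$,
$$\sum_{l\ge1}\big\{N^{-1}\operatorname{Var}F_N(u_l)+\sigma_N^2(u_l)\big\}\to0.\tag{10}$$
Lemma 2 gives $\sum_{l\ge1}\{EF_N(u_l)\}^2\le CN^{2-2\gamma}$. By the Cauchy–Schwarz inequality and (8),
$$\Big|\sum_{l\ge1}\hat c_lF_N(u_l)\Big|\le|\hat c|\,\{o_p(\sqrt N)+CN^{1-\gamma}\}=o_p(\sqrt N).$$
The normal limit now follows from (7), (8) and Lemma 3 (iii) applied to $u_0$.

*Variance estimation.* Let $\mathcal E(u,u')$ be the symmetric bilinear form associated with $S_N(u)/N-\sigma_N^2(u)$. Lemma 4 and polarization give $\|\mathcal E(u,u')\|_2\le o(1)\|u\|\|u'\|$ uniformly.

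The pair $\hat u$ is a linear combination of $u_*,u_0,u_1,\dots$ whose coefficients have $\ell^2$ norm $O_p(1)$. The squared norms of these pairs have bounded sum. Therefore
$$|\mathcal E(\hat u,\hat u)|\le O_p(1)\Big\{\sum_{l,l'\in\{*,0,1,\dots\}}\mathcal E(u_l,u_{l'})^2\Big\}^{1/2}=o_p(1).$$
By (10) and consistency of $\tilde\tau$, $\sigma_N(\hat u-u_0)=o_p(1)$. Thus $S_N(\hat u)/N=\sigma_N^2+o_p(1)$. The same bilinear argument for $S_N^0$, together with (9), gives
$$\hat V_0=E[\psi_1(u)^2]\big|_{u=\hat u}+o_p(1)\ge c-o_p(1).\tag{11}$$

The statistic $\hat V$ differs from $S_N(\hat u)/N$ only by using $\hat r_i$ in place of $r_i=r(W_i,X_i)$. Outside an event of probability $O(N^{-1/6})$, we have $\nu(X_1)\ge N^{-1/4}$. Then $f(X_1)\ge N^{-1/4}$ and $\varrho(X_1)\ge cN^{-1/(4k)}$. On the large cube containing $X_1$, each $f_w$ consequently varies by a factor $1+O(N^{-\delta})$, and each arm has expected count at least $cN^{1/4}$.

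Chebyshev's inequality now gives $\Pr\{|\hat r_1-r_1|>N^{-\delta}\}\le CN^{-\delta}$. Since $\hat r_1\le L$, it follows that $E(\hat r_1-r_1)^4\le CN^{-\delta}$ for a smaller $\delta$.

Write $\|\cdot\|_N$ for the empirical $L^2$ norm. The bound $|\hat\mu|\le|\bar\mu|+|\hat c|(\sum_l\phi_l^2)^{1/2}$ shows that $N^{-1}\sum_i|\hat u(Z_i)|^4=O_p(1)$. Hence $\|\check\psi-\bar\psi(\hat u)\|_N=O_p(N^{-\delta})$.

A Chernoff bound and a union bound over units show that the largest count in a small cube is $O_p(L)$. So, simultaneously for all vectors $v,v'$,
$$\Big|\frac1N\sum_{i\sim j}v_iv'_j\Big|\le O_p(L)\|v\|_N\|v'\|_N.\tag{12}$$
It follows that $\hat V-S_N(\hat u)/N=o_p(1)$.

*Bootstrap.* By Lemma 1, $\max_i|K_i|=O_p(L)$, so $\max_i|\hat\psi_i|=O_p(LN^{1/4})$. The Berry–Esseen theorem bounds the conditional Kolmogorov distance between $(N\hat V_0)^{-1/2}\sum_i\hat\psi_i\epsilon_i^*$ and $N(0,1)$ by $C\max_i|\hat\psi_i|/\sqrt{N\hat V_0}$. This is $o_p(1)$ by (11).

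Finally, $N_\omega/N-E\omega(W)=o_p(1)$. Both distribution functions in the theorem are therefore uniformly within $o_p(1)$ of $\Phi(tE[\omega(W)]/\sigma_N)$. ∎

For the lemmas, cover $\mathbb R^k$ by finitely many cones with nonempty interior, each of angular diameter less than $\pi/3$. If $v,v'$ lie in one cone and $0<|v|\le|v'|$, then $|v'-v|<|v'|$.

Let $R_i$ be the smallest radius within which every cone, translated to $X_i$, contains at least $M+1$ other units of each arm. Put $R_i=\infty$ if there is no such radius.

Write $i\approx l$ if $i=l$ or if one of the two is among the $M+1$ nearest opposite-arm units of the other. With $\psi_i^{(i)}=0$, define
$$d_i=\#\{l:l\approx i\},\qquad D_i=\sum_j|\psi_j-\psi_j^{(i)}|.$$

**Lemma 1.** *Under Assumption B, the following hold for every sample size $n$.*

*(i) We have $|K_i|\le Cd_i$, $\Pr\{d_i>t\mid Z_i\}\le Ce^{-ct}$, and $\|D_1\|_4\le C\|u\|$. These bounds also hold if matching is restricted to units in the same small cube.*

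*(ii) If $R_i<\infty$, every unit using $i$ as a match lies within $R_i$ of $X_i$. The changes $\psi_j-\psi_j^{(i)}$ vanish outside the closed ball $B(X_i,3R_i)$, and are unaffected by adding or removing units outside that ball.*

*(iii) Under Assumption D, $\Pr\{R_1>t\mid Z_1\}\le Ce^{-cnf(X_1)t^k}$ for $t\le\varrho(X_1)$. In particular, $R_1=O_p(n^{-1/k})$ uniformly as $n\to\infty$.*

*Proof.* In each cone, list the other units by distance from $X_i$. A unit preceded by $M+1$ units of each arm cannot satisfy $l\approx i$. Given $Z_i$ and all covariates, the treatments in the list are independent, with probabilities in $[c,1-c]$. The waiting time for $M+1$ units of each arm thus has an exponential tail. This bounds $d_i$.

Deleting $i$ changes the matches only of units $l\approx i$. Every old or new match $j$ of such a unit satisfies $j\approx l$. Hence
$$D_i\le C(T^2|u|)_i,\qquad\text{where }(Tv)_i=\sum_{j\approx i}v_j.$$
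For $v\ge0$ and $1<q<q'<q''$, the Hölder and Young inequalities give a finite $\kappa$ such that
$$\sum_i(Tv)_i^q\le\sum_i\sum_{j\approx i}d_i^{q-1}v_j^q\le\sum_id_i^{\kappa}+\sum_jd_jv_j^{q'}.$$
Let $v$ be a permutation-equivariant function of the sample, normalized so that $\|v_1\|_{q''}=1$. The right side then has expectation at most $Cn$. Thus $\|(Tv)_1\|_q\le C\|v_1\|_{q''}$. Applying this twice, with exponents $5$, $9/2$ and $4$, bounds $D_1$. The argument is unchanged when only units in the same cube are listed.

For (ii), the first claim follows from the cone property. A unit within $R_i$ of $X_i$ has all its matches within distance $2R_i$, with or without $i$. Both facts are determined by the units in $B(X_i,R_i)$, which gives the remaining claims.

For (iii), each arm has probability at least $cf(X_1)t^k$ in each cone truncated at radius $t$. The bound is then a binomial tail bound. Tightness follows because $f\ge\nu$, $\varrho^k\ge\nu/C$, and $\Pr\{\nu(X)<t\}\le Ct^{2/3}$. ∎

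**Lemma 2.** *Suppose Assumptions B and D and condition (2) hold. In a sample of size $n$, let*
$$\beta_n(w,x)=E[K_1\mid W_1=w,X_1=x]-r(w,x).$$
*Then*
$$|\beta_n(w,x)|\le C\min\{1,(n\nu(x))^{-s/k}\}.$$
*Consequently, $\|\beta_n\|_q\le Cn^{-\delta}$ for each finite $q$, with constants depending on $q$, and*
$$|EF_n(u)-nE\bar\psi_1(u)|\le Cn^{1-\gamma}\|E[b(Z)\mid W,X]\|_5.\tag{13}$$

*Proof.* Lemma 1 shows that $\beta_n$ is bounded. Since $\nu$ is bounded, we may assume $n>M+1$. Fix $(w,x)$, abbreviate $\varrho=\varrho(x)$ and $\nu=\nu(x)$, and let $g_w(\eta)=f_w(x+\varrho\eta)/f(x)$. For $|\theta|=1$ and $|t|<1/2$, define
$$v_\theta(t)=t\Big\{\int_{|\eta|\le1}g_w(t(\theta+\eta))\,d\eta\Big\}^{1/k},\qquad q_\theta(t)=\int_{|\eta|=1}(1+\theta'\eta)\,g_w(t(\theta+\eta))\,d\eta.$$
Integrals over the sphere use surface measure, or counting measure if $k=1$.

For $t>0$, the $f_w$-mass of the ball with center $x+\varrho t\theta$ and radius $\varrho t$ is $\nu v_\theta(t)^k$. In the rescaled coordinates, its boundary moves with normal velocity $1+\theta'\eta$. Therefore
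$$\frac d{dt}v_\theta(t)^k=t^{k-1}q_\theta(t),\qquad v_\theta'(t)=\frac{q_\theta(t)}{k\{v_\theta(t)/t\}^{k-1}}.$$
The identities $v_\theta(-t)=-v_{-\theta}(t)$ and $q_\theta(-t)=q_{-\theta}(t)$ extend these formulas to negative $t$.

Uniformly in $\theta$ and $x$, the derivative $v_\theta'$ is bounded below and bounded in $C^s$. So the inverse $t_\theta$ exists on a fixed interval $[-v_0,v_0]$, where it has bounded $C^{s+1}$ norm. Define
$$\Psi(v)=\int_{|\theta|=1}\frac{g_{1-w}(t_\theta(v)\theta)}{q_\theta(t_\theta(v))}\,d\theta.$$
This function is bounded in $C^s$ and satisfies $\Psi(0)=r(w,x)$. The substitution $\theta\mapsto-\theta$ shows that it is even.

An opposite-arm unit at $x+\varrho t\theta$ has unit 1 as its $m$-th match with probability
$$\binom{n-2}{m-1}G^{m-1}(1-G)^{n-1-m},\qquad G=\nu v_\theta(t)^k.$$
Multiply by $(n-1)\nu g_{1-w}(t\theta)t^{k-1}$ and integrate over $\theta$ and $0<t\le t_\theta(v_0)$, changing variables from $t$ to $G$. This yields
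$$E[K_1\mid W_1=w,X_1=x]=\sum_m\lambda_mE[\Psi(V_m)I\{V_m\le v_0\}]+O(e^{-cn\nu}),\tag{14}$$
where $\nu V_m^k$ has the Beta$(m,n-m)$ distribution. The remainder comes from units farther than $c\varrho$ from $x$. Their contribution is at most $Cd_1I\{R_1>c\varrho\}$, whose expectation is bounded by Lemma 1.

Let $\Pi$ be the Taylor polynomial of $\Psi$ at zero, of the largest degree below $s$. It is even, and
$$|\Psi(v)I\{v\le v_0\}-\Pi(v)|\le Cv^s\qquad\text{for all }v\ge0.$$
The moments of $V_m$ are
$$EV_m^a=\nu^{-a/k}\,\frac{\Gamma(m+a/k)}{\Gamma(m)}\,\frac{\Gamma(n)}{\Gamma(n+a/k)}.$$
Condition (2) therefore gives $\sum_m\lambda_mE\Pi(V_m)=r(w,x)$ exactly, while $EV_m^s\le C(n\nu)^{-s/k}$. This proves the pointwise bound.

In particular, $|\beta_n|\le C(n\nu)^{-\gamma}$. Since $5\gamma/4\le2/3$, Assumption D (ii) gives $\|\beta_n\|_{5/4}\le Cn^{-\gamma}$. Boundedness of $\beta_n$ gives the other norms. Finally, $EF_n-nE\bar\psi_1=nE[\beta_n b]$, and Hölder's inequality gives (13). ∎

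**Lemma 3.** *Suppose Assumptions B and D and condition (2) hold.*

*(i) We have $\operatorname{Var}F_n(u)\le Cn\|u\|^2$ and $\sigma_N(u)\le C\|u\|$; these two bounds need only Assumption B. If $g$ is a fixed Lipschitz function with $\|g\|_5\le C$, then*
$$N^{-1}\operatorname{Var}F_N(u[g])+\sigma_N^2(u[g])\to0.$$

*(ii) Uniformly over $\|u\|\le1$, $\ N^{-1}\sum_Q\operatorname{Var}F_{\tilde N,Q}(u)-\sigma_N^2(u)\to0$.*

*(iii) Let $u=(a,b)$ depend on $N$, with $\|u\|\le C$, $\sigma_N(u)\ge c$, $E\bar\psi_1(u)=0$, and $N^{1/2-\gamma}\|E[b\mid W,X]\|_5\to0$. Then*
$$F_N(u)/\{\sqrt N\sigma_N(u)\}\overset d\to N(0,1).$$

*Proof.* The bounds in (i) follow from (6) and Lemma 1. For Lipschitz $g$, the deletion cost of $F_n(u[g])=nB_n(g)$ is at most a constant times $d_1R_1$. It tends to zero in probability and is bounded in $L^4$, so it tends to zero in $L^2$. Applying (6) again proves (i).

For (ii), let $F_Q^\circ$ be the statistic $F$ computed from the Poisson units in $Q$ alone. These variables are independent. For arbitrary signs $\varsigma_Q$, consider
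$$G=\sum_Q\varsigma_Q(F_{\tilde N,Q}-F_Q^\circ).$$
By Lemma 1, its deletion cost has $L^4$ norm at most $C\|u\|$. The cost vanishes when $B(X_1,3R_1)$ lies in the small cube containing $X_1$.

This event has probability tending to one. Indeed, with $h=(L/N)^{1/k}$, we have $R_1/h\to0$ in probability. Also, $f$ varies by a bounded factor on any cube containing a point $x\in\mathbb X$ with $\varrho(x)>\sqrt k\,h$. Hence $X_1$ lies within $th$ of the boundary of its cube with probability at most $Ct+o(1)$.

By (6), uniformly in the signs,
$$\operatorname{Var}G=o(N)\|u\|^2.\tag{15}$$
It follows that
$$\operatorname{Var}\sum_Q\varsigma_QF_{\tilde N,Q}=\sum_Q\operatorname{Var}F_Q^\circ+o(N)\|u\|^2.$$
Taking all signs positive, and then averaging over independent fair signs, proves (ii).

For (iii), let $n_i$ be the count in the small cube of unit $i$. Since $\Pr\{X\in Q\}\le CL/N$, conditioning on $Z_i$ gives
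$$\sum_QE\Big(\sum_{X_i\in Q}d_i|u(Z_i)|\Big)^4\le E\sum_in_i^3d_i^4|u(Z_i)|^4\le Cn(1+nL/N)^3\|u\|^4.\tag{16}$$
This also holds for matching within cubes, so $\sum_QE(F_Q^\circ)^4\le CNL^3$. Lyapunov's theorem and (15) give the normal limit for $F_{\tilde N}-EF_{\tilde N}$.

To return to sample size $N$, take $|n-N|\le N^{2/3}$ and apply (6) to $F_n-F_N$. The additional units contribute $O(N^{2/3})$. For a unit $i$ common to both samples, the deletion cost is bounded in $L^4$. It vanishes unless an additional unit falls in $B(X_i,3R_i)$, with $R_i$ computed in the smaller sample. That event has probability $o(1)$, because $f$ is bounded and $R_i=O_p(N^{-1/k})$.

Thus $\operatorname{Var}(F_n-F_N)=o(N)$ uniformly over these $n$. By (13), $EF_n$, $EF_N$ and $EF_{\tilde N}$ are all $o(\sqrt N)$. Since $\Pr\{|\tilde N-N|\le N^{2/3}\}\to1$, we obtain $F_N=F_{\tilde N}-EF_{\tilde N}+o_p(\sqrt N)$. ∎

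**Lemma 4.** *Under Assumption B, uniformly over $\|u\|\le1$,*
$$\|S_N^0/N-E\psi_1^2\|_2\to0,\qquad ES^0_{\tilde N}/N-E\psi_1^2\to0.$$
*If Assumption D and (2) also hold, then $\|S_N/N-\sigma_N^2(u)\|_2\to0$ uniformly.*

*Proof.* Let $H=\max_Q\sum_{X_i\in Q}d_i|u(Z_i)|$. The deletion costs of $S_n$ and $S_n^0$ are at most $C\{D_1+|u(Z_1)|\}(H+D_1)$. By Lemma 1 and (16), their $L^2$ norms are at most $Cn^{1/4}(1+nL/N)$.

For either statistic, (6) and telescoping over sample sizes give
$$\operatorname{Var}S_N\le CN^{3/2}L^2,\qquad|ES_{\tilde N}-ES_N|\le CN^{3/4}L.$$
This proves the claims for $S^0$. It remains to compute $ES_{\tilde N}$.

Let $\beta(w,x)=E\beta_{\tilde N+1}(w,x)$, and let $I_Q=I\{X\in Q\}$. The Mecke formula gives
$$ES_{\tilde N}=\sum_Q\operatorname{Var}F_{\tilde N,Q}+N^2\sum_Q\Big\{\big(E[(\bar\psi+\beta b)I_Q]\big)^2-\big(E[\bar\psi I_Q]\big)^2\Big\}.$$
By the Cauchy–Schwarz inequality and Lemma 2, the second term is at most, in absolute value,
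$$N^2\max_Q\Pr\{X\in Q\}\,\|\beta b\|_2\,\|2\bar\psi+\beta b\|_2\le CLN^{1-\delta}.$$
Lemma 3 (ii) completes the proof. ∎

### A.2. Proof of Theorem 2

Let $u^0=u_Y-u[\mu]$, and write
$$\psi_i=\psi_i(u^0)=\xi_i+A_ie_i,$$
where $e_i=Y_i-\mu(W_i,X_i)$ and $\xi_i=\omega(W_i)\{\mu(1,X_i)-\mu(0,X_i)-\tau\}$. By (7), $N_\omega(\tilde\tau-\tau)=\sum_i\psi_i+o_p(\sqrt N)$.

Put $\sigma_i=\sigma(W_i,X_i)$. Applying Lemma 4 to the pair $(\omega(w)\sigma,\omega(1-w)\sigma)$ gives
$$N^{-1}\sum_iA_i^2\sigma_i^2=E[A_1^2\sigma_1^2]+o_p(1).$$
When both arms contain at least $M$ units, $\sum_{W_i=1}A_i=N_\omega$. Hence $\sum_iA_i^2\ge N_\omega^2/N$, and $E[A_1^2\sigma_1^2]$ is eventually bounded away from zero.

Given all treatments and covariates, the Lyapunov ratio of fourth moments for $\sum_iA_ie_i$ is $O_p(N^{-1})$. The $\xi_i$ are i.i.d. and are measurable with respect to this conditioning. Taking characteristic functions proves the normal limit with $\sigma_N^2=E\psi_1^2$.

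Let $\check A_i$ be $A_i$ with $K_i$ replaced by $\hat r_i$. Both $\max_i|A_i|$ and $\max_i|\check A_i|$ are $O_p(L)$. The assumed rate for $\hat\mu$ therefore gives, for a smaller $\delta$,
$$\|\hat\psi-\psi\|_N+\|\check\psi-\xi-\check Ae\|_N=O_p(N^{-\delta}).$$
Lemma 4 now gives $\hat V_0=\sigma_N^2+o_p(1)$. By (12),
$$\hat V-\hat V_0=\frac1N\sum_{i\sim j}\big\{2\xi_i(A_j-\check A_j)e_j+(A_iA_j-\check A_i\check A_j)e_ie_j\big\}+o_p(1).$$
Given treatments and covariates, the displayed average has mean zero and variance at most $O_p(L^C)N^{-2}\sum_i(\xi_i^4+\sigma_i^4)=o_p(1)$.

Finally, $\max_i|\hat\psi_i|\le\max_i|\psi_i|+\sqrt N\|\hat\psi-\psi\|_N=o_p(\sqrt N)$. The bootstrap step of A.1 thus applies. ∎

### A.3. Proof of Theorem 3

By A.1, the unscaled interval is asymptotically the normal interval that uses $\hat V_0$ in place of $\sigma_N^2$. For (i)–(iii), it suffices to compare these two quantities.

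*Parts (i) and (ii).* Under a fixed distribution, bounded Lipschitz functions are dense in $L^5$. Lemma 3 (i) therefore gives $\sigma_N(u[\mu-\bar\mu])\to0$. With the notation of A.2 and by Lemma 4,
$$\sigma_N^2=\sigma_N^2(u^0)+o(1)=ES_{\tilde N}^0(u^0)/N+o(1)=E[\psi_1(u^0)^2]+o(1).$$
Put $\chi_g=\psi_1(u[\mu-g])$. This variable is orthogonal to $A_1e_1$, so (11) yields
$$\hat V_0-\sigma_N^2=\big\{E[\chi_g^2]+2E[\xi_1\chi_g]\big\}\big|_{g=\hat\mu}+o_p(1).\tag{17}$$

For the average treatment effect, $\xi_1$ is a function of $X_1$, and $E[\bar\psi_1(u[\mu-g])\mid X_1]=0$. By Lemma 2, $E[\xi_1\chi_g]\to0$ uniformly over $g$ bounded in $L^5$. Thus (17) is at least $-o_p(1)$, which proves (i).

For (ii), let $X$ be uniform on $[-1,1]$, let $W$ be an independent fair coin, and let the errors be independent standard normal. Take
$$\mu(0,x)=x^2-1/3,\qquad \mu(1,x)=(1-t)(x^2-1/3).$$
Assumption D holds with $s=1$, the target is zero, and the linear fits converge to zero. For the effect on the treated, $\chi_0$ depends only on $\mu(0,\cdot)$ and equals $\mu(0,X_1)$ when $W_1=1$. Hence (17) is at most
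$$C-t\,E[(X^2-1/3)^2]+o_p(1),$$
where $C$ does not depend on $t$. A large fixed $t$ proves (ii).

*Part (iii).* Let $X$ be uniform on $[0,1]$ and let $W$ be an independent fair coin. Divide $[0,1]$ into $JN$ equal intervals, where $J$ is a large fixed integer. Let $\varsigma(x)\in\{-1,1\}$ be constant on each interval, and put $Y=(2W-1)\varsigma(X)+e$, with $e$ independent standard normal. The assumptions hold uniformly over the signs.

For $u=u_Y+\tau u_*$, we have $\psi_i(u)=(1+K_i)\varsigma(X_i)+A_ie_i$. The errors contribute equally to $\sigma_N^2(u)$ and to $ES^0_{\tilde N}(u)/N$. Average the difference of these two quantities over independent fair signs. By the Mecke formula and Lemma 2, the result is
$$J^{-1}\big\{E[(1+K)(1+K')]-4\big\}+o(1).\tag{18}$$
Here $K,K'$ are the match counts of two units added to the Poisson sample. They are placed independently in the same randomly chosen interval and have independent fair treatments.

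If the two units are in the same arm, the product is at least 1. If they are in opposite arms, they match each other with probability $1-O(J^{-1})$. The product is then
$$(2+K_-)(2+K'_-)\ge4+2K_-+2K'_-,$$
where $K_-$ and $K'_-$ count uses by the Poisson units. These counts have mean $1+o(1)$ and bounded second moments.

Therefore $E[(1+K)(1+K')]\ge9/2-CJ^{-1/2}-o(1)$. For large $J$ and all large $N$, (18) is at least $1/(4J)$.

The average of $\tau^2$ over the signs is $4/(JN)$. Replacing $u$ by $u_Y$ thus changes the averaged difference by $o(1)$. For each large $N$, some choice of signs consequently gives $\sigma_N^2-E[\psi_1(u_Y)^2]\ge1/(5J)$. Together with (11), this proves (iii).

*Part (iv).* Choose smooth positive $f_0,f_1$ that are proportional to the standard Gaussian density outside a compact set. On $B(0,2)$, let $f_1$ be constant and let $f_0$ be proportional to $1+|x|^2$. Assumption D holds for every $s$, with $\varrho(x)=1/(1+|x|)$. Let $\mu(0,\cdot)=0$, let $\mu(1,\cdot)$ be a nonzero, nonnegative smooth function supported in $B(0,1)$, and let the errors be independent standard normal.

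For $w=1$ and $|x|\le1$, the function in (14) is exactly $\Psi(v)=r(1,x)+c(x)v^2$, with $c(x)$ bounded above and away from zero. Formula (14) does not use (2). Since the weights are nonnegative, it gives $\beta_N(1,x)\ge cN^{-2/k}$ on $B(0,1)$ for large $N$. Hence
$$E\tilde\tau-\tau=\int\beta_N(1,x)\,\mu(1,x)\,f_1(x)\,dx\ge cN^{-2/k}.$$
The variance bound is Lemma 3 (i). ∎
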